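# ON THE STATE-DECISION FREQUENCIES OF DENUMERABLE CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system moves in discrete time on a finite or denumerable set $S$ of states. In state $j$ a decision $a$ is taken from a nonempty Polish space $A_j$, and the next state is then $l$ with probability $q_{jl}(a)$, whatever the earlier history. We assume throughout that each $q_{jl}$ is continuous, which is automatic for discrete decision sets. Nothing is assumed about recurrence, the number of ergodic classes, or compactness.

Write $Y_t$ and $\Delta_t$ for the state and the decision at time $t$. As in Derman [4], $C$ is the class of all rules (Borel, randomized and history dependent), $C'$ is the class of randomized stationary rules, and $C''=\prod_j A_j$ is the class of deterministic stationary rules.

Let $X=\{(j,a):j\in S,\ a\in A_j\}$. For a measure $z$ on $X$, let $z_j$ be its part on $A_j$, and put $\bar z_j=z_j(A_j)$ and $|z|=\sum_j\bar z_j$. We say that $z^n\to z$ if $z^n_j\to z_j$ weakly for every $j$. For finite decision sets this is convergence of coordinates. Mass may be lost in the limit.

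For a rule $R$ and an initial state $i$, the sample and expected frequencies are
$$\tilde\Phi_T=(T+1)^{-1}\sum_{t=0}^T\delta_{(Y_t,\Delta_t)},\qquad \Phi^R_T(i)=E^R_i\tilde\Phi_T .$$
Let $H(i)$ be the union, over $R\in C$, of the sets of limit points of $\{\Phi_T^R(i)\}$. Define $H'(i)$ and $H''(i)$ likewise from $C'$ and $C''$.

Under $f\in C''$ the sample frequencies converge almost surely to a measure $\tilde\Phi$. It is the stationary state-decision distribution of the positive recurrent class which the chain enters, or $0$ if the chain enters none (Chung [3]). Its mean is $\Phi^f(i)=\lim_T\Phi^f_T(i)$.

A *lottery* is a probability measure $\mu$ on $C''$, regarded as the rule which draws $f$ once and follows it forever. Its expected frequencies converge to
$$\Phi^\mu(i)=\int\Phi^f(i)\,\mu(df).$$
A *stopping rule* is a rule which has, in every state, the additional option of stopping. A measure $z$ is *invariant* if $|z|\le1$ and
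$$\bar z_l=\sum_j\int q_{jl}(a)\,z_j(da),\qquad l\in S. \tag{1.1}$$

**THEOREM 1.** *Let $i\in S$.*

(a) *For every $z\in H(i)$ there is a lottery $\mu$ with $z\le\Phi^\mu(i)$.*

(b) *For a probability measure $z$ on $X$ the following are equivalent:*

 (i) *$z\in H(i)$;*

 (ii) *$z=\Phi^\mu(i)$ for some lottery $\mu$;*

 (iii) *$z$ is invariant, and some stopping rule started at $i$ stops at each state $j$ with probability $\bar z_j$.*

When states and decisions are finite in number, no mass is lost, and the equivalence of (i) and (ii) yields Theorem 1(a) of [4]. In that case (iii) amounts to the linear description of $H(i)$ by Hordijk and Kallenberg [9]; see also Krass and Vrieze [12].

The closest results for denumerable systems are those of Altman and Shwartz [1] and Borkar [2]. They identify extreme frequencies with deterministic stationary rules when stationary rules have a single recurrent class, with stability or tightness conditions to control the limit points. Hordijk and Lasserre [10] study linear programs for the denumerable multichain case. Main and Randour [13] treat general payoffs by mixing deterministic rules, but those rules may depend on the history. We know of no earlier representation of $H(i)$ by deterministic stationary rules for denumerable systems without recurrence hypotheses.

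The representation is exact, and it keeps the initial state. Section 4 shows that its form is forced, even with finite decision sets. When mass is lost, the inequality in (a) cannot be made an equality, and the inclusion of $H(i)$ in the closed convex hull of $H'(i)$ can fail. In (b), the lotteries can be replaced neither by the closed convex hull of $H''(i)$ nor by denumerable convex combinations.

The second theorem concerns sample frequencies.

**THEOREM 2.** *Let $R\in C$ and $i\in S$.*

(a) *With probability 1, every limit point of $\{\tilde\Phi_T\}$ has the form $\int\Phi^f(j)\,\lambda(df,dj)$, where $\lambda$ is a measure on $C''\times S$ of mass at most 1.*

(b) *Let $Z$ be a measurable function of the sample sequence which is almost surely either $0$ or a limit point of $\{\tilde\Phi_T\}$. There are a lottery $\mu$ and, on an enlarged probability space, a random measure $Z^*$, distributed as $\tilde\Phi$ is under $\mu$ from the state $i$, such that*
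$$Z\le E(Z^*\mid Z)\quad\text{almost surely}.$$
*Equality holds on the event $|Z|=1$.*

Part (a) extends the strong law of [4], for which Mannor and Tsitsiklis [14] obtained exponential bounds in finite weakly communicating systems. Like that law, it ignores the initial state. Part (b) retains the initial state and compares whole distributions. By Jensen's inequality, when $|Z|=1$ one lottery does at least as well as $R$ in expectation for every convex function of finitely many bounded averages $\int w\,dZ$, simultaneously.

**2. Proof of Theorem 1.** The argument of [4] separates a limit point from a closed convex set, and the sets here need not be closed. We therefore construct the lottery. Lemma 1 supplies the recurrent classes in which the process is to settle. Lemma 2 shows that where to settle can be decided in finite time. Lemmas 3 to 5 make the way there deterministic and stationary, and Lemma 6 joins the parts.

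We shall describe rules with the help of auxiliary randomization and memory. This is legitimate for the following reason. Suppose that $(Y_t,\Delta_t)$ is adapted to a filtration $\mathcal F_t$ and that $P(Y_{t+1}=l\mid\mathcal F_t)=q_{Y_tl}(\Delta_t)$. Then the conditional distributions of the decisions, given the observed histories, form a rule generating the same law. In particular, mixtures of rules, concatenations at stopping times, and conditional continuations after stopping times are rules.

Two facts about invariance will be used repeatedly. First, if $|z|\le1$ and (1.1) holds with $\ge$ for every $l$, then it holds with equality, as summation over $l$ shows. Second, an invariant $z$ determines the stationary rule $\pi_j=z_j/\bar z_j$ on the states with $\bar z_j>0$. Since $\bar z$ is a finite stationary measure for this rule, these states split into closed positive recurrent classes.

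**LEMMA 1.** *Let $Z$ be a random invariant measure. On an enlarged probability space there are a random $F\in C''$ and a random set $G$, either empty or a positive recurrent class of $F$, such that $E(W\mid Z)=Z$. Here $W$ is the stationary state-decision distribution of $F$ on $G$, and $W=0$ if $G$ is empty.*

PROOF. We split at one state, as in the extreme point arguments of [2], and iterate along a martingale, in the manner of Edgar [6].

Let $z$ be invariant, with rule $\pi$, and fix a state $s$. If $\bar z_s=0$, put $z'=z$ and let $F(s)$ be a fixed decision. Otherwise let $z^s$ be the part of $z$ on the class of $s$. Consider the excursion which begins with $(s,a)$, then follows $\pi$, and ends just before the return to $s$. Let $u^a$ be its expected occupation measure on $X$. The cycle formula for stationary measures gives
$$z^s=\bar z_s\int u^a\,\pi_s(da).$$
Hence, for $\pi_s$-almost every $a$, the measure $u^a$ is finite and is carried by the class of $s$. For these $a$ the measure $u^a/|u^a|$ is invariant. Draw $F(s)=a$ from the probability distribution $\bar z_s|u^a|\pi_s(da)/|z^s|$, and put
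$$z'=z-z^s+|z^s|\,u^a/|u^a| .$$
Then $z'$ is invariant and has mean $z$. Moreover, $z'_s$ is concentrated at $F(s)$, and $z'_j$ is a multiple of $z_j$ for $j\ne s$. All these formulas are measurable in $(z,a)$.

Starting from $Z^0=Z$, apply this step to each state in turn. We obtain a martingale $Z^n$ of invariant measures, and $Z^n_j=\bar Z^n_j\delta_{F(j)}$ once $j$ has been treated. Each $\bar Z_j^n$ converges almost surely, so $Z^n$ converges to a measure $Z^\infty$ with $Z_j^\infty=\bar Z^\infty_j\delta_{F(j)}$. Bounded convergence gives $E(Z^\infty\mid Z)=Z$. Fatou's lemma gives (1.1) with $\ge$, so $Z^\infty$ is invariant.

Thus $Z^\infty$ is a combination of the stationary distributions of the positive recurrent classes of $F$, with weights summing to at most 1. Draw $G$ according to these weights, and let it be empty with the remaining probability. ∎

The next two lemmas use a common device. An *excursion* from $s$ is a way of controlling the process from $s$ until its first return to $s$. It may fail to return, and it may then carry an *outcome* in a countable set. Suppose we are given countably many excursions $e$ with weights $x_e\ge0$. Let $\rho_e$ be the probability of not returning, and $\nu_e(k)$ the probability of not returning and having outcome $k$. If $\sum_e x_e\rho_e=1$, we may choose $e$ with probability $x_e\rho_e$ and run independent copies of it until one fails to return. We call this *repetition*. It visits $s$ finitely often, and its outcome has the distribution
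$$\sum_{e:\rho_e>0}x_e\rho_e\,\frac{\nu_e}{\rho_e}=\sum_e x_e\nu_e. \tag{2.1}$$

Any process started at $s$ provides excursions. Let $x_n$ be the probability of an $n$th visit to $s$, and let $e_n$ be the conditional law of the excursion begun at that visit. Indices with $x_n=0$ are omitted. Then
$$\sum_{n\ge1}x_n\rho_{e_n}=1-m,\qquad m=P(s\text{ is visited infinitely often}). \tag{2.2}$$

**LEMMA 2.** *Let $J$ be a random variable with values in $S\cup\{\dagger\}$, defined jointly with a controlled process started at $i$. Suppose that, for each $j\in S$, the state $j$ is visited infinitely often almost surely on $\{J=j\}$. Then some stopping rule started at $i$ stops at each $j$ with probability at least $P(J=j)$.*

PROOF. Allow stopping. Call $J$ a *mark* if, almost surely on $\{J=j\}$, the process either visits $j$ infinitely often or stops at $j$. A mark may depend on the whole path.

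We first show that a marked process started at $s$ can be replaced by one which has the same mark distribution and visits $s$ finitely often. Use the notation of (2.2), with the mark as the outcome of a non-returning excursion. We may assume $m>0$. Put
$$\nu^0=\sum_n x_n\nu_{e_n},\qquad m_u=P(s\text{ is visited infinitely often},\ J=u).$$
The mark distribution is $\nu^0+\sum_u m_u\delta_u$. It suffices to obtain, for each $u$ with $m_u>0$, a marked process with finitely many visits to $s$ and mark distribution $\nu^0+m\delta_u$. These processes can then be mixed with probabilities $m_u/m$.

If $u=s$ or $u=\dagger$, add to the $e_n$ the excursion "stop at once with mark $u$", with weight $m$, and apply repetition.

For any other $u$, let $p_n$ be the probability that $e_n$ visits $u$, and put $y_n=x_np_n$. With positive probability both $s$ and $u$ are visited infinitely often, so $\sum_n y_n=\infty$.

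Cut $e_n$ at its first visit to $u$. Head $n$ is the part up to that visit, or the whole excursion if there is no such visit. Tail $n$ is the conditional law of the remainder, given that $u$ is reached. Let $r_n$ be the probability that head $n$ neither reaches $u$ nor returns to $s$. Let $r'_n$ be the probability that tail $n$ does not return. Add a tail $0$ which stops at $u$ with mark $u$, and put $y_0=m$ and $r'_0=1$.

Divide $[0,\infty)$ into consecutive intervals in two ways, first with lengths $y_1,y_2,\dots$ and then with lengths $y_0,y_1,\dots$. Let $y_{nk}$ be the length common to interval $n$ of the first division and interval $k$ of the second. If $p_n>0$, put $x_{nk}=y_{nk}/p_n$. If $p_n=0$, put $x_{n0}=x_n$ and $x_{nk}=0$ for $k>0$. Because both divisions cover the half-line,
$$\sum_{k\ge0}x_{nk}=x_n,\qquad \sum_{n\ge1}x_{nk}p_n=y_k .$$
Give weight $x_{nk}$ to the excursion consisting of head $n$ followed, if $u$ is reached, by tail $k$. Every old head and tail keeps its weight, and the new tail has weight $m$. In particular,
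$$\sum_{n,k}x_{nk}(r_n+p_nr'_k)=(1-m)+m=1.$$
By (2.1), repetition gives the mark distribution $\nu^0+m\delta_u$. The outcome is again a mark, since the defining property depends only on the final part of the path. This proves the preliminary assertion.

Now let $s_1,s_2,\dots$ list every state infinitely often. Let process $0$ be the given one, and put $t_0=0$. To obtain process $n$, follow process $n-1$ until its first visit to $s_n$ at or after time $t_{n-1}$. If there is no such visit, keep the path and its mark. If there is one, replace the conditional law of the continuation and the mark as in the preliminary assertion.

Process $n$ has the original mark distribution and visits $s_n$ finitely often. It therefore stops at $s_n$ with probability at least $P(J=s_n)$. Choose $t_n>t_{n-1}$ so that it stops there before time $t_n$ with probability at least $P(J=s_n)-1/n$.

No later process differs from process $n$ before time $t_n$. Hence there is one stopping rule which agrees with process $n$ before $t_n$, for every $n$. It has the required property. ∎

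We next consider auxiliary systems in which some states are *terminal*, meaning that the process ends on reaching them. For a given initial state, $h^R(l)$ denotes the probability that $R$ ends at the terminal state $l$, and $|h^R|=\sum_l h^R(l)$.

In Lemmas 3 and 4 all decision sets are finite. A *plan* is a rule which may also *abandon* the process at any time, so that no terminal state is reached.

**LEMMA 3.** *Let $V$ be a finite set of non-terminal states. For every plan $R$, the vector $h^R$ is a countable convex combination of vectors $h^Q$, where each $Q$ is a plan, from the same initial state, with a finite expected number of visits to $V$.*

PROOF. We use induction on the size of $V$, for all systems at once. The case of empty $V$ is trivial. Let $s\in V$ and $V'=V\setminus\{s\}$.

Suppose first that $R$ starts at $s$. Its excursion $e_n$ is a plan for the system in which $s$ is split into an initial copy and a terminal copy. By induction, $e_n$ may be replaced by a countable mixture of excursions, each with finite expected number of visits to $V'$. The mixture has the same probabilities as $e_n$ of returning and of ending at each original terminal state.

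Divide the weight $x_n$ accordingly, and add the excursion "abandon at once" with the weight $m$ of (2.2). Repetition now reproduces $h^R$. Each of its constituent plans repeats a single excursion with $\rho_e>0$, and so has a finite expected number of visits to $V$.

If $R$ starts elsewhere, apply the induction hypothesis to the part before $s$ is reached, treating $s$ as terminal. Apply the case just proved to the conditional continuation from $s$, and choose the two constituents independently. ∎

An *assignment* $g$ prescribes one decision at each of finitely many non-terminal states. A plan *obeys* $g$ if at those states it either takes the prescribed decision or abandons. Let $h^g$ be the terminal distribution of the plan which follows $g$ and abandons exactly at the non-terminal states where $g$ is undefined. Put
$$\gamma(g,R)=\sum_l\big(h^R(l)-h^g(l)\big)^+ .$$
This measures how much of $h^R$ is not yet secured by $g$. The important feature of the next estimate is that its constants do not depend on $V$.

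**LEMMA 4.** *Let $R$ be a plan from $i$ which obeys $g$. Let $V$ be a finite set of non-terminal states containing $i$ and the domain of $g$, and suppose that the expected number of visits to $V$ is finite. Let $\alpha$ be the probability of reaching a terminal state with all earlier states in $V$.*

*There are a plan $R''$ obeying $g$ and a random pair $(g',R')$, with finitely many values, such that $g'$ extends $g$, $R'$ obeys $g'$, and*
$$h^R=\tfrac12Eh^{R'}+\tfrac12h^{R''},\qquad E\gamma(g',R')\le2\big(E|h^{R'}|-\alpha\big). \tag{2.3}$$

PROOF. For $e=(j,a)$ with $j\in V$, let $x_e$ be the expected number of times that $R$ takes decision $a$ at $j$. If $x_e>0$, the *leg* $e$ is the continuation of $R$ from such a decision until the next visit to $V$, averaged over $t$ with weights $P(Y_t=j,\Delta_t=a)/x_e$. At every $j\in V$ we also admit the leg "abandon". Its weight $x_e$ is the probability that $R$ abandons at $j$, and may be zero. There are finitely many legs.

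Let $p_e(l)$ be the probability that leg $e$ returns to $V$ at $l$. Let $h_e$ be its terminal distribution, and put $b_e=|h_e|$. Let $p^0_e\le p_e$, $h^0_e\le h_e$ and $b^0_e\le b_e$ be the corresponding probabilities of doing so in a single step. For a vector $\xi$ indexed by legs, let $\xi(l)$ be the sum of its coordinates over the legs starting at $l$.

We have $h^R=\sum_e x_eh_e$, and $x$ solves
$$\xi(l)=\delta_{il}+\sum_e\xi_e\,p_e(l),\qquad l\in V. \tag{2.4}$$
Let $y\le x$ count only the decisions made before the process first leaves $V$. Then $y$ solves (2.4) with $p^0$ in place of $p$, and $\alpha=b^0\cdot y$.

A *selection* $\phi$ chooses one leg at each state of $V$, and so defines a plan $R_\phi$. Call $\phi$ *transient* if the powers of the matrix $(p_{\phi(j)}(l))$ tend to zero. Abandoning everywhere is an example. For transient $\phi$, define $x^\phi$ and $y^\phi$ from $R_\phi$ as $x$ and $y$ were defined from $R$. We claim that some probability vector $\lambda$ on the transient selections satisfies
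$$\sum_\phi\lambda_\phi x^\phi\le2x,\qquad \sum_\phi\lambda_\phi\,(b\cdot x^\phi+b^0\cdot y^\phi)\ge2\alpha. \tag{2.5}$$

Suppose not. Strict separation of a polytope from a translated orthant gives $w\ge0$ and $\theta\ge0$ such that
$$\theta\,(b\cdot x^\phi+b^0\cdot y^\phi)-w\cdot x^\phi<2\theta\alpha-2w\cdot x \tag{2.6}$$
for every transient $\phi$. These are finitely many strict inequalities. After a perturbation and a rescaling we may assume that $\theta=1$ and that every $w_e$ is positive.

Choose $v\ge0$ with
$$v(j)=\min_{e\text{ at }j}\,(w_e+p_ev),\qquad j\in V,$$
where $p_ev=\sum_l p_e(l)v(l)$. Such a $v$ exists because iteration from $0$ is increasing and is bounded by the costs $w_e$ of the abandoning legs. For $e$ at $j$, put $c_e=w_e+p_ev-v(j)$. Then $c\ge0$, and $c$ vanishes on at least one leg at each state. Every solution of (2.4) satisfies
$$c\cdot\xi=w\cdot\xi-v(i). \tag{2.7}$$
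Iteration from $0$ likewise gives a function $d$ with $0\le d\le1$ and
$$d(j)=\max_{e\text{ at }j}\,(b^0_e-c_e+p^0_ed). \tag{2.8}$$
Let $\phi$ attain these maxima. Since $d\ge0$,
$$d(j)\le b_e-c_e+p_ed\qquad\text{for }e=\phi(j). \tag{2.9}$$

This $\phi$ is transient. Otherwise its matrix would be stochastic on some closed class. A stationary distribution there would give a nonzero $\xi\ge0$, carried by the legs of $\phi$, with $\xi(l)=\sum_e\xi_ep_e(l)$ and $b\cdot\xi=0$. Then $c\cdot\xi=w\cdot\xi>0$, whereas summing (2.9) against $\xi$ gives $c\cdot\xi\le0$.

Now sum (2.9) against $x^\phi$. Sum the equalities in (2.8) against $y^\phi$, and the inequalities in (2.8) against $y$. With (2.7), this gives
$$\begin{aligned}
d(i)&\le(b-c)\cdot x^\phi=(b-w)\cdot x^\phi+v(i),\\
d(i)&=(b^0-c)\cdot y^\phi\le b^0\cdot y^\phi,\\
d(i)&\ge(b^0-c)\cdot y\ge\alpha-c\cdot x=\alpha-w\cdot x+v(i).
\end{aligned}$$
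Consequently
$$(b-w)\cdot x^\phi+b^0\cdot y^\phi\ \ge\ 2d(i)-v(i)\ \ge\ 2\alpha-2w\cdot x+v(i).$$
As $v(i)\ge0$, this contradicts (2.6), and (2.5) is proved.

Draw $\phi$ from $\lambda$ and put $R'=R_\phi$. Let $g'$ consist of $g$ and the first decisions of the non-abandoning legs of $\phi$. These are consistent because $R$ obeys $g$, and $R'$ obeys $g'$. Both $h^{g'}$ and $h^{R'}$ are at least $\sum_e y^\phi_eh^0_e$. Hence
$$\gamma(g',R')\le b\cdot x^\phi-b^0\cdot y^\phi.$$
Since $|h^{R'}|=b\cdot x^\phi$, the second part of (2.5) gives the inequality in (2.3).

Finally, $\xi=2x-\sum_\phi\lambda_\phi x^\phi$ is a non-negative solution of (2.4). Let $R''$ choose leg $e$ at $j$ with probability $\xi_e/\xi(j)$, and abandon if $\xi(j)=0$. This plan obeys $g$. Its expected numbers of visits form the least non-negative solution of its balance equations, so its expected numbers $\xi'_e$ of uses satisfy $\xi'\le\xi$.

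Subtracting the equations (2.4) for $\xi$ and $\xi'$ and summing over $l$, we get
$$\sum_e(\xi_e-\xi'_e)\Big(1-\sum_l p_e(l)\Big)=0.$$
Thus $h_e=0$ whenever $\xi_e\ne\xi'_e$. It follows that $h^{R''}=\sum_e\xi_eh_e=2h^R-Eh^{R'}$. ∎

We return to Polish decision spaces with continuous transition probabilities.

**LEMMA 5.** *In a countable system with terminal states, for every initial distribution and every rule $R$ there is a lottery $\mu$ with $h^R\le\int h^f\,\mu(df)$.*

With one terminal state this is essentially a theorem of Ornstein [15], whose idea of fixing decisions on successively larger sets we follow. Related mixture theorems for total rewards are given in [5], [7] and [16], under absorption assumptions or for finite occupation measures. Verscht et al. [19] show that stationary rules suffice up to closure for finitely many reachability objectives. We need exact domination, with infinitely many terminal states and no bound on the duration.

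PROOF. By adjoining a state we may assume a fixed initial state $i$. Suppose first that the decision sets are finite. We construct random pairs $(g_n,R_n)$, each with countably many values, such that $R_n$ obeys $g_n$. Let $g_0$ be empty and $R_0=R$. Write $h_n=h^{R_n}$.

Given $(g_n,R_n)$, choose a time $t$ and a finite set $V$ of non-terminal states containing $i$ and the domain of $g_n$. Take them so large that, with probability at least $|h_n|-2^{-n}$, the plan $R_n$ terminates by time $t$ with all earlier states in $V$.

Consider the continuation of $R_n$ from its first visit to $V$ at or after time $t$, separately for each state at which this visit can occur. Apply Lemma 3 to each such continuation, in the system restricted to the decisions permitted by $g_n$, and choose the constituents independently. This gives a random plan $Q$ whose terminal distribution has mean $h_n$. Every value of $Q$ obeys $g_n$, agrees with $R_n$ before time $t$, and has a finite expected number of visits to $V$.

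Apply Lemma 4 to $Q$, for which $\alpha\ge|h_n|-2^{-n}$. Toss an independent fair coin $\eta_{n+1}\in\{0,1\}$. Let $(g_{n+1},R_{n+1})$ be $(g',R')$ if $\eta_{n+1}=1$, and $(g_n,R'')$ otherwise. By (2.3), $h_n$ is a martingale, and
$$E\big[\eta_{n+1}\gamma(g_{n+1},R_{n+1})\big]\le2E\big|\,|h_{n+1}|-|h_n|\,\big|+2^{-n}. \tag{2.10}$$
The right side tends to zero because $|h_n|$ is a bounded martingale.

Fix a terminal state $l$ and put $\gamma_n=(h_n(l)-h^{g_n}(l))^+$. The sequence $h_n(l)$ converges almost surely and $h^{g_n}(l)$ increases, so $\gamma_n$ converges almost surely and in mean. By (2.10),
$$\tfrac12E\gamma_n=E(\eta_{n+1}\gamma_n)\le E(\eta_{n+1}\gamma_{n+1})+E|\gamma_{n+1}-\gamma_n|\to0 .$$
Hence $\lim h_n(l)\le\lim h^{g_n}(l)$ almost surely. Extend $\bigcup_n g_n$ to a rule $f\in C''$ by fixed default decisions. Then $h^f\ge h^{g_n}$ for every $n$, and
$$h^R(l)=E\lim_n h_n(l)\le Eh^f(l).$$
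This proves the lemma for finite decision sets.

In general, let $N=\{0,1,\dots\}$. For each non-terminal $j$ there is a continuous surjection $\kappa_j:N^N\to A_j$ with a Borel right inverse (Kechris [11], 7.9 and 15.2). For a string $\sigma$ of $n$ integers put
$$\theta_{jl}(\sigma)=(1-2^{-n})\inf\{q_{jl}(\kappa_j\omega):\omega\text{ begins with }\sigma\}.$$
Along the initial strings of any $\omega$, these numbers increase from $0$ to $q_{jl}(\kappa_j\omega)$.

Form a system with states $(j,\sigma)$, identifying $(j,\emptyset)$ with the old state $j$. A decision at $(j,\sigma)$ is an integer $k$. It leads to the old state $l$ with probability
$$\frac{\theta_{jl}(\sigma k)-\theta_{jl}(\sigma)}{1-\sum_{l'}\theta_{jl'}(\sigma)},$$
and otherwise to $(j,\sigma k)$. If the decisions made after leaving $j$ spell $\omega$, the probabilities telescope, and the next old state is $l$ with probability $q_{jl}(\kappa_j\omega)$.

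Replace each choice of an integer by a chain of states with two decisions, "take $k$" and "pass to $k+1$". The resulting system is countable and has finite decision sets. In it $R$ can be imitated, with the same terminal distribution, by drawing each decision and then spelling its code. The first part of the proof supplies a dominating lottery.

In each rule of this lottery, replace endless passing along a chain by "take $0$". This cannot decrease any terminal probability. The rule now spells a fixed $\omega_j$ after each old state $j$, and has the same terminal distribution as the rule $f(j)=\kappa_j\omega_j$ of the original system. The passage to $f$ is Borel, which completes the proof. ∎

**LEMMA 6.** *Let $Z$ be a random invariant measure. Suppose that some stopping rule started at $i$ stops at each $j$ with probability at least $E\bar Z_j$. Then there are a lottery $\mu$ and a random measure $Z^*$, distributed as $\tilde\Phi$ is under $\mu$ from $i$, such that $Z\le E(Z^*\mid Z)$ almost surely.*

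PROOF. We collapse recurrent sets to single states, as Ross and Varadarajan [17] do for finite systems. We may assume that a nonzero invariant measure exists.

For each pair $(j,l)$ such that some invariant $z$ has $\int q_{jl}\,dz_j>0$, choose one such $z$. Let $z^*$ be a convex combination of the chosen measures, with positive weights, and let $\pi^*$ be its stationary rule. Call the recurrent classes of $\pi^*$ on the support of $\bar z^*$ *blocks*. Every transition possible within a positive recurrent class of a rule in $C''$ is also possible under $\pi^*$. Each such class therefore lies in one block.

Let $s$ belong to a block $B$. Keep only the states of $B$ and the decisions which stay in $B$ with probability 1; these form nonempty closed sets. Make $s$ terminal, and apply Lemma 5 to $\pi^*$ with an initial distribution charging every state of $B$. We obtain a deterministic stationary rule $f_s$ which, from any state of $B$, reaches $s$ almost surely without leaving $B$.

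Take $F$, $G$ and $W$ from Lemma 1. For each block put
$$\beta_B=P(\emptyset\ne G\subset B)=\sum_{j\in B}E\bar Z_j .$$
Call the blocks, and the single states outside them, *cells*. Form a system whose states are the cells. The decisions at a cell $B$ are the pairs $(j,a)$ with $j\in B$ and $a\in A_j$. Such a pair leads to the cell $B'$ with probability $\sum_{l\in B'}q_{jl}(a)$. This sum is continuous, since it and its complement are lower semicontinuous. At each block with $\beta_B>0$, add a decision "stop" which leads to a terminal state $B^*$.

Modify the given stopping rule so that it continues arbitrarily wherever it would have stopped outside these blocks. Observed through its cells, it is a rule of the new system, and it reaches $B^*$ with probability at least $\beta_B$. Lemma 5 gives a random deterministic stationary rule $\hat f$ of the new system with
$$Eh^{\hat f}(B^*)\ge\beta_B. \tag{2.11}$$

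For each block with $\beta_B>0$, draw $(F_B,G_B)$, independently of $\hat f$, from the conditional law of $(F,G)$ given $\emptyset\ne G\subset B$. Define $f\in C''$ cell by cell:

- If $\hat f(B)=(j,a)$, put $f(j)=a$, and use $f_j$ at any other states of $B$.
- If $\hat f$ stops at $B$, use $F_B$ on $G_B$. Use $f_s$ on the rest of $B$, where $s$ is the first state of $G_B$ in a fixed enumeration.

This construction is measurable. Let $\mu$ be the law of $f$.

In a cell of the first kind, the process under $f$ reaches $j$ without leaving the cell and then takes $a$. The successive cells resulting from these decisions thus follow the chain of $\hat f$. In a cell of the second kind, the process is almost surely absorbed in $G_B$. By independence and (2.11), for every measurable set $\Gamma$ of nonzero measures,
$$P^\mu_i(\tilde\Phi\in\Gamma)\ge\sum_{B:\beta_B>0}Eh^{\hat f}(B^*)\,P(W\in\Gamma\mid\emptyset\ne G\subset B)\ge P(W\in\Gamma).$$

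The law of $\tilde\Phi$, less the law of $W$ restricted to $\{W\ne0\}$, is therefore a non-negative measure of mass $P(W=0)$. Put $Z^*=W$ when $W\ne0$. When $W=0$, draw $Z^*$ from this difference, normalized. Then $Z^*$ has the required law and $Z^*\ge W$, so $E(Z^*\mid Z)\ge E(W\mid Z)=Z$. ∎

We can now prove the theorem. Let $z=\lim_n\Phi^R_{T_n}(i)$. For $\Phi^R_T(i)$ the two sides of (1.1) differ by at most $(T+1)^{-1}$. Continuity of the $q_{jl}$ and Fatou's lemma give (1.1) with $\ge$ for $z$. Hence $z$ is invariant.

Pass to a subsequence along which, for every $j$, the sample frequency of $j$ converges weakly in $L^2(P^R_i)$ to a variable $\zeta_j$. Then
$$\zeta_j\ge0,\qquad\sum_j\zeta_j\le1,\qquad E\zeta_j=\bar z_j.$$
On the event that $j$ is visited finitely often its sample frequency tends to zero, so $\zeta_j=0$ almost surely there.

Given the path, draw $J=j$ with probability $\zeta_j$, and $J=\dagger$ with the remaining probability. Lemma 2 gives a stopping rule which stops at each $j$ with probability at least $\bar z_j$. Lemma 6, applied to the constant $Z=z$, now gives $z\le EZ^*=\Phi^\mu(i)$. This is part (a).

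If $|z|=1$, the stopping probabilities just obtained must equal the $\bar z_j$, so (i) implies (iii). If (iii) holds, Lemma 6 gives $z\le\Phi^\mu(i)$, and comparison of masses gives (ii). Since a lottery is a rule, (ii) implies (i). ∎

**3. Corollaries of Theorem 1.** A problem with finitely many criteria needs only finitely many stationary rules.

**COROLLARY 1.** *Let $z\in H(i)$ have mass 1, and let $w_1,\dots,w_m$ be $z$-integrable Borel functions on $X$. There is a lottery $\mu$ on at most $m+1$ rules such that $|\Phi^\mu(i)|=1$ and*
$$\int w_k\,d\Phi^\mu(i)=\int w_k\,dz,\qquad k=1,\dots,m.$$

PROOF. In the representation (ii), almost every $\Phi^f(i)$ has mass 1 and integrates each $w_k$. The mean of an integrable random vector in Euclidean space belongs to every convex set which contains the vector almost surely (Rubin and Wesler [18]). Apply this to $(\int w_k\,d\Phi^f(i))_{k\le m}$, and use Carathéodory's theorem. ∎

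The next corollary allows loss of mass.

**COROLLARY 2.** *Let the $A_j$ be compact. Let $w_1,\dots,w_m$ be non-negative continuous rewards on $X$ such that, for each $k$ and $\epsilon>0$, only finitely many $j$ have $\max_a w_k(j,a)>\epsilon$. For every $R\in C$ and $i\in S$ there is a lottery $\mu$ on at most $m$ rules such that*
$$\lim_T\int w_1\,d\Phi^\mu_T(i)\ge\limsup_T\int w_1\,d\Phi^R_T(i),$$
$$\lim_T\int w_k\,d\Phi^\mu_T(i)\ge\liminf_T\int w_k\,d\Phi^R_T(i),\qquad k=2,\dots,m.$$

PROOF. Choose a subsequence attaining the upper limit for $w_1$. By compactness and diagonal selection, we may assume that $\Phi^R_T(i)$ converges along it to some $z$. The hypotheses make each $\int w_k\,dz$ continuous in $z$ on the measures of mass at most 1.

By Theorem 1(a) and the preceding proof, the vector $(\int w_k\,dz)_{k\le m}$ is dominated by a point of a simplex whose vertices come from rules in $C''$. If this simplex has $m+1$ vertices, move the point in the direction $(1,\dots,1)$ until it reaches a proper face. ∎

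For $m=1$, every rule is thus matched or surpassed by a single deterministic stationary rule. In particular, if an optimal rule from $i$ exists for such a reward, then there is one in $C''$.

**COROLLARY 3.** *Let $\Psi$ be a real, convex, weakly lower semicontinuous function on the probability measures on $X$. For every $z\in H(i)$ of mass 1 there is an $f\in C''$ with $|\Phi^f(i)|=1$ and $\Psi(\Phi^f(i))\ge\Psi(z)$.*

This is Jensen's inequality applied to (ii).

**4. Three counter-examples.** All decision sets in this section are finite.

*Equality can fail when mass is lost.* It has been known since Fisher and Ross [8] that non-stationary rules can have lower average cost than stationary ones in denumerable systems. In the following example the difference is visible in the frequencies of two states.

From state $0$ the system moves to state $n\ge1$ with probability $2^{-n}$. At $n$, decision 1 leads back to $0$. Decision 2 leads, with probability $4^{-n}$, to an absorbing state $\partial$. Otherwise it leads into a corridor of $16^n$ new states, which are traversed in order before the return to $0$.

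A stationary rule which never takes decision 2 has $\bar z_0=\frac12$ and $\bar z_\partial=0$. Any other stationary rule is absorbed at $\partial$ almost surely. Therefore
$$2\bar z_0+\bar z_\partial=1 \tag{4.1}$$
on $H'(0)$, on its closed convex hull, and for every lottery.

Let $R$ take decision 2 at the first visit to each $n$, and decision 1 at later visits. Its absorption probability $p$ is at most $\sum_n4^{-n}=\frac13$. Generate in advance the independent states drawn on leaving $0$. The probability that the first $k$ draws are all below $\frac12\log_2k$ is at most
$$(1-k^{-1/2})^k\le e^{-\sqrt k}.$$
By the Borel–Cantelli lemma, on almost every unabsorbed path the $(k+1)$st visit to $0$ occurs no earlier than time $k^2$, for all large $k$. Every state other than $\partial$ then has limiting frequency zero, and $\Phi^R_T(0)\to p\,\delta_\partial$. This limit violates (4.1).

Thus $H(0)$ is not contained in the closed convex hull of $H'(0)$. The reward equal to $-2$ at $0$, to $-1$ at $\partial$, and to zero elsewhere also shows that the sign condition in Corollary 2 is needed.

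*The closed convex hull can be too large.* Take states $1,2,\dots$ and two absorbing states $+$ and $-$. At $n$, decision 1 leads to $n+1$. Decision 2 leads to $-$ with probability $2^{-n}$, and otherwise to $+$.

The measure $\delta_+$ is a limit in total variation of members of $H''(1)$. But any rule which can reach $+$ has a positive probability of reaching $-$. Hence $\delta_+\notin H(1)$.

*The lottery may have to be non-atomic.* From $0$, move to $n\ge1$ with probability $2^{-n}$. At $n$ there are $n$ decisions, each leading to an absorbing state of its own.

Choosing uniformly gives a point $z\in H(0)$ of mass 1, which puts mass $2^{-n}/n$ on each absorbing state attached to $n$. If $z=\Phi^\mu(0)$ and $\mu$ has an atom of weight $c$, then $c\,2^{-n}\le2^{-n}/n$ for every $n$. This is impossible for $c>0$.

**5. Proof of Theorem 2.** We begin with the usual martingale argument for invariance; compare [1] and [2]. For each $l$, the variables
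$$1_{\{Y_{t+1}=l\}}-q_{Y_tl}(\Delta_t),\qquad t=0,1,\dots,$$
are bounded martingale differences, so their averages tend to zero almost surely. Outside one null set, therefore, the difference between the two sides of (1.1) for $\tilde\Phi_T$ tends to zero for every $l$. Continuity and Fatou's lemma show, as in Section 2, that every limit point of such a sample sequence is invariant.

Let $z$ be one of these limit points, and apply Lemma 1 to the constant $Z=z$. When $G$ is not empty, $W=\Phi^F(j)$, where $j$ is the first state of $G$. Let $\lambda$ be the law of $(F,j)$ restricted to $\{G\ne\emptyset\}$. Then
$$z=EW=\int\Phi^f(j)\,\lambda(df,dj),$$
which proves (a).

In (b), the measure $Z$ is almost surely invariant, and $\bar Z_j>0$ only if $j$ is visited infinitely often. Given the path, draw $J=j$ with probability $\bar Z_j$, and $J=\dagger$ with probability $1-|Z|$. By Lemma 2, some stopping rule from $i$ stops at each $j$ with probability at least $E\bar Z_j$. Lemma 6 supplies $\mu$ and $Z^*$ with $Z\le E(Z^*\mid Z)$. The right side has mass at most 1, so equality holds wherever $|Z|=1$. ∎
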